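\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ov}{\mathscr{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\db}{\bar\partial}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
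\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\title{\textsc{The Lowest Eigenvalues of the Matrix of Overlaps\\ Converge to the Positive Integers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the bottom of the spectrum of the matrix of eigenvector overlaps of a large non-Hermitian random matrix. The entries are i.i.d., real, complex or quaternionic, centered and with a finite fourth moment; quaternionic entries have isotropic covariance. The spectrum is assumed simple, which is automatic when the entries have a density. The smallest eigenvalue of a matrix of overlaps is always $1$. We prove that, for every fixed $k$, the $k$th smallest converges almost surely to $k$. The corresponding eigenvector is asymptotically the vector of $(k-1)$th powers of the eigenvalues, and the inverse of the matrix of overlaps is approximated in operator norm by truncations of the Szeg\H{o} kernel of the disk. \medskip

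These results follow from a theorem on approximate commutation. Any matrix that nearly commutes with the random matrix, in Frobenius norm, is a polynomial of bounded degree in it, plus a remainder whose square is small in trace norm. The same proof identifies the commutant of Voiculescu's circular operator in the von Neumann algebra that it generates.
\end{abstract}

\tableofcontents

\section{Introduction}

In 1998, Chalker and Mehlig \cite{CM} proposed to measure the non-orthogonality of the eigenvectors of a Ginibre matrix by a Hermitian matrix $\Ov$, the matrix of overlaps. Much has been learned since about its entries. The diagonal ones, for instance, are of order $N$ in the bulk, and they remain random and heavy-tailed in the limit. About the spectrum of $\Ov$, one exact fact is recorded by Dubach \cite{Dubach}: the smallest eigenvalue is $1$. This paper finds the following ones. They are asymptotically deterministic and equal to $2,3,4,\dots$, in all three symmetry classes and well beyond the Gaussian case.

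\subsection{Overlaps as a quadratic form}

Scalar products are antilinear in the first variable. On $\mathscr M_n(\C)$ and $\C^n$ we use the normalizations
$$
\tau=\frac1n\tr,\qquad \langle X,Y\rangle=\tau(X^*Y),\qquad \|X\|_p=\tau(|X|^p)^{1/p},\qquad \langle f,g\rangle=\frac1n\sum_{i=1}^n\bar f_ig_i,
$$
and $\|X\|$ is the operator norm.

Let $G\in\mathscr M_n(\C)$ have distinct eigenvalues $\la_1,\dots,\la_n$. Choose right eigenvectors $R_i$ (columns) and left eigenvectors $L_i$ (rows) with $L_iR_j=\delta_{ij}$, so that $\Pi_i=R_iL_i$ are the spectral projectors. The matrix of overlaps is
$$
\Ov_{i,j}=(R_i^*R_j)(L_jL_i^*)=\tr(\Pi_i^*\Pi_j).
$$
For $f\in\C^n$ we write $f(G)=\sum_if_i\Pi_i$. These are exactly the matrices that commute with $G$. The vector $\la^k=(\la_i^k)_{i=1}^n$ corresponds to $G^k$.

\begin{fact}\label{form}
For $f\in\C^n$ and $F=f(G)$, we have $\langle f,\Ov f\rangle=\|F\|_2^2$ and $\|f\|^2\le\|F^2\|_1\le\|F\|_2^2$.
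\end{fact}

The identity is the definition of $\Ov$. The first inequality is Weyl's: the sum of the moduli of the eigenvalues of $F^2$ is at most the sum of its singular values. The second is H\"older's. It follows that $\Ov\geq1$, with equality on constant vectors, so the eigenvalues of $\Ov$ can be written
$$
1=\omega_1\le\omega_2\le\dots\le\omega_n.
$$
The bound $\Ov\ge1$ is Fiedler's inequality for Hadamard products, see \cite[Chapter 5]{HJ}. Its derivation from the quadratic form $\|f(G)\|_2^2$ is in the appendix of \cite{Dubach}, and is the starting point of this work. \medskip

The numbers $\omega_k$ have a direct meaning. Along $G+tH$, the eigenvalue $\la_i$ has initial velocity $\tr(\Pi_iH)$. If $H$ has i.i.d.\ standard complex Gaussian entries, $\Ov$ is the covariance matrix of these velocities. Its diagonal measures the instability of each eigenvalue, while its lowest eigenvectors describe the most stable collective motions of the spectrum.

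\subsection{Real, complex and quaternionic ensembles}\label{ensembles}

Let $(x_{ij})_{i,j\ge1}$ be independent copies of a variable $x$ with values in $\R$, $\C$ or $\mathbb H$. We assume throughout that
$$
\E x=0,\qquad \E|x|^2=1,\qquad \E|x|^4<\infty,
$$
and, in the quaternionic case, that the four real coordinates of $x$ are uncorrelated with variance $1/4$. Quaternions are represented by $2\times2$ complex blocks. Thus
$$
G=G_N=N^{-1/2}(x_{ij})_{i,j=1}^N
$$
is a complex matrix of size $n=N$, or $n=2N$ in the quaternionic case. The three Ginibre ensembles are of this form. \medskip

We use two results of random matrix theory. The first is that the $N\times N$ corner of a real i.i.d.\ array, centered, with variance $s^2$ and finite fourth moment, has norm $(2s+o(1))\sqrt N$ almost surely \cite{YBK}. In particular $\|G\|$ stays bounded. The second is the circular law: the empirical spectral measure of $G$ converges almost surely to the uniform law on the unit disk $\D$. This is \cite{TV} for real and complex entries, and \cite[Theorem 2.7]{NO} for quaternionic ones. Together they give
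\begin{equation}\label{bergman}
\langle\la^j,\la^k\rangle\longrightarrow\frac{\delta_{jk}}{k+1}\qquad\text{almost surely, for all } j,k\ge0.
\end{equation}

If $x$ has a density on $\R$, $\C$ or $\mathbb H$ respectively, the spectrum is almost surely simple, because the discriminant is a nonzero polynomial in the real coordinates of the entries. For other laws, \emph{limits involving $\Ov$ or the $\Pi_i$ are taken along those $N$ for which the spectrum is simple}.

\subsection{Earlier work and new results}

The law of a diagonal overlap was found by Bourgade and Dubach \cite{BD} and Fyodorov \cite{Fyodorov} for the complex Ginibre ensemble, and in \cite{Fyodorov} for real eigenvalues of the real one. The quaternionic ensemble is studied in \cite{Dubach,AFK}. For non-Gaussian entries, optimal lower bounds are proved in \cite{CEHS}, and limit laws in \cite{Osman,RealIID}. These works concern individual entries of $\Ov$. We know of no earlier limit theorem for $\omega_2$, even in a Gaussian ensemble. The table summarizes what is proved here; all limits are almost sure, under the assumptions of Subsection \ref{ensembles}.

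\begin{center}
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|p{3cm}|p{4.8cm}|p{6.6cm}|}
\hline
 & Earlier work & This paper\\
\hline
Eigenvalues of $\Ov$ & $\omega_1=1$ \ \cite{HJ,Dubach} & $\omega_k\to k$ for each fixed $k$ (Theorem \ref{main})\\
\hline
Eigenvectors of $\Ov$ & The first is constant \cite{Dubach} & The $k$th is close to $\sqrt k\,\la^{k-1}$ (Theorem \ref{main})\\
\hline
Inverse of $\Ov$ & $\Ov^{-1}\le1$ & $\|\Ov^{-1}-S_K\|\to\frac1{K+1}$ (Theorem \ref{main})\\
\hline
Spectral projectors & $\tr\Pi_i^*\Pi_i\ge N^{1-\eps}$ in the bulk, under stronger assumptions \cite{CEHS} & $\tr(\Pi_I^*\Pi_I)/|I|\to\infty$, uniformly over all sets $I$ with $1\le|I|\le n/2$ (Corollary \ref{projectors})\\
\hline
Circular operator & Decomposable \cite{DH}, not spectral \cite{DK} & Its commutant consists of power series (Corollary \ref{circular})\\
\hline
\end{tabular}
\end{center}

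Here $\Pi_I=\sum_{i\in I}\Pi_i$, and $S_K$ is the truncation of the Szeg\H{o} kernel $(1-z\bar w)^{-1}$ given by
\begin{equation}\label{szego}
(S_K)_{i,j}=\frac1n\sum_{k=0}^{K-1}\la_i^k\,\bar\la_j^{\,k}.
\end{equation}

\begin{itemize}
\item Theorem \ref{main} is the main result, and one half of it is easy. The powers $G^k$ are asymptotically orthonormal, while $\|\la^k\|^2\to1/(k+1)$. On polynomials, $\Ov$ therefore compares the Hardy norm of the disk with the Bergman norm, which gives $\limsup\omega_k\le k$. The difficulty is to exclude every other vector $f\in\C^n$. Such a vector may depend on $G$, oscillate at any scale, or be carried by a few eigenvalues in the bulk or at the edge.

\item Theorem \ref{almost} handles all these vectors at once. It states that a matrix $F$ which nearly commutes with $G$, and is orthogonal to its first powers, satisfies $\|F^2\|_1\ll\|F\|_2^2$. By Fact \ref{form}, the eigenvalues of $F$ are then negligible. This theorem needs no simplicity of the spectrum, and its proof uses neither a local law nor a bound on small singular values. It proceeds by compactness, so we obtain no rate of convergence.

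\item Theorem \ref{almost} rests on an exact statement about Hilbert space operators, Theorem \ref{kernel}. It describes the vectors on which left and right multiplication by a circular operator agree: apart from power series, they form a subspace on which the circular operator is \emph{normal}. The proof borrows two classical ideas. One is to apply Liouville's theorem to $\exp(tZ^*-\bar tZ)$, as in Rosenblum's proof \cite{Rosenblum} of the Fuglede--Putnam theorem. The other is to study local resolvents through $\db$, as is done for hyponormal operators \cite{Putinar}.

\item Matrices and operators are linked by Proposition \ref{strong}, a strong convergence bound in the line of \cite{HT,GAnderson,BC}. Proving norm bounds with creation operators and Toeplitz relations is not new, see \cite{Shlyakhtenko,GK,BKNPW}. We need a version in which the same non-Gaussian matrix acts on both sides, and prove it in the Appendix.
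\end{itemize}

\section{Commutant of the circular operator}

This section contains no randomness. We first establish three lemmas about one circular operator, and then turn to a commuting pair. We write $\dd m$ for Lebesgue measure on $\C$, and $\partial,\db$ for the Wirtinger derivatives.

\subsection{Two isometries and Liouville's theorem}

Let $\ell_1,\ell_2$ be operators on a Hilbert space $\cH$ with $\ell_a^*\ell_b=\delta_{ab}$. Set
$$
c=\ell_1+\ell_2^*,\qquad E=1-\ell_1\ell_1^*-\ell_2\ell_2^*.
$$
Then $E$ is an orthogonal projection. For the creation operators of the full Fock space over $\C^2$, $c$ is Voiculescu's circular operator \cite{VDN}.

\begin{fact}
For all $z\in\C$ and $\psi\in\cH$,
\begin{align}
\|(\ell_1^*-\bar z)\psi\|^2+\|E\psi\|^2&=\|(\ell_1-z)\psi\|^2-\|\ell_2^*\psi\|^2\label{I1}\\
&=2\Re\langle(\ell_1-z)\psi,(c-z)\psi\rangle-\|(c-z)\psi\|^2.\label{I2}
\end{align}
\end{fact}

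Indeed, $\|(\ell_1-z)\psi\|^2-\|(\ell_1^*-\bar z)\psi\|^2=\|\psi\|^2-\|\ell_1^*\psi\|^2$, and $\ell_2^*=(c-z)-(\ell_1-z)$. In particular, an eigenvector of $c$ is an eigenvector of $\ell_1^*$, with the conjugate eigenvalue. The next lemma is a version of this remark for superpositions of eigenvectors.

\begin{lemma}\label{liouville}
Let $v:\C\to\cH$ be smooth, with $cv=-\db v$.
\begin{enumerate}
\item[(a)] If $\|v\|$ is constant, then $\ell_1^*v=\partial v$ and $Ev=0$.
\item[(b)] If $\int\|v(t)\|^2(1+|t|^2)^{-1}\dd m(t)<\infty$, then $v=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any smooth $v$,
\begin{equation}\label{laplace}
\partial\db\|v\|^2=\|\partial v\|^2+\|\db v\|^2+2\Re\langle v,\partial\db v\rangle.
\end{equation}
By \eqref{I2} at $z=0$, we have $\|\ell_1^*v\|^2+\|Ev\|^2+\|\db v\|^2+2\Re\langle v,\db\ell_1^*v\rangle=0$. Put $\nu=\ell_1^*v-\partial v$. Using \eqref{laplace} and $\db\langle v,\nu\rangle=\langle\partial v,\nu\rangle+\langle v,\db\nu\rangle$, this becomes
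\begin{equation}\label{divergence}
\|\nu\|^2+\|Ev\|^2+2\Re\db\langle v,\nu\rangle+\partial\db\|v\|^2=0.
\end{equation}
Multiply by $\chi^2$, where $\chi$ is real, smooth and compactly supported, and integrate by parts. Since $4|\chi\,\db\chi|\,\|v\|\|\nu\|\le\frac12\chi^2\|\nu\|^2+8|\db\chi|^2\|v\|^2$, we obtain
$$
\frac12\int\chi^2\left(\|\nu\|^2+\|Ev\|^2\right)\dd m\le\int\left(8|\db\chi|^2-\partial\db(\chi^2)\right)\|v\|^2\,\dd m.
$$
In case (a), the term $\partial\db(\chi^2)$ integrates to zero. Logarithmic cutoffs make $\int|\db\chi|^2$ arbitrarily small while $\chi=1$ on a given disk. Hence $\nu=Ev=0$.

In case (b), take $\chi(t)=\chi_1(t/T)$, where $\chi_1=1$ on $\D$ and $\chi_1=0$ outside $2\D$. The right side is at most $CT^{-2}\int_{T\le|t|\le2T}\|v\|^2$, which tends to $0$. So again $\nu=Ev=0$. By \eqref{divergence}, $\|v\|^2$ is a nonnegative harmonic function, hence a constant. The integrability assumption forces this constant to be $0$.
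\end{proof}

\begin{lemma}[Local resolvents]\label{resolvent}
Let $\theta\in\cH$ satisfy $c^k\theta\to0$. If there is $h\in L^2_{\mathrm{loc}}(\D;\cH)$ with $(c-z)h(z)=\theta$ almost everywhere, then $\theta=0$.
\end{lemma}

\begin{proof}
For $\varphi\in C_c^\infty(\D)$, define
$$
v(t)=\int\partial_{\bar z}\left(\varphi(z)e^{t\bar z-\bar tz}\right)h(z)\,\dd m(z)=\int e^{t\bar z-\bar tz}\,(\db\varphi+t\varphi)\,h\,\dd m(z).
$$
We have $ch=zh+\theta$, and the constant $\theta$ contributes nothing to the integral. Hence $cv=-\db v$. By Plancherel's theorem, $v=v_0+tv_1$ with $v_0,v_1\in L^2(\C;\cH)$. Lemma \ref{liouville}(b) gives $v(0)=\int h\,\db\varphi\,\dd m=0$. As $\varphi$ is arbitrary, $h$ is holomorphic in $\D$.

Now \eqref{I2} gives
$$
\|(\ell_1^*-\bar z)h(z)\|^2\le2\Re\langle(\ell_1-z)h(z),\theta\rangle-\|\theta\|^2.
$$
Average over the circle $|z|=R<1$. The right side is harmonic, and its value at $0$ is $\|h(0)\|^2-\|\ell_2^*h(0)\|^2$. On the left, the Fourier coefficient of index $-1$ of $(\ell_1^*-\bar z)h$ is $-Rh(0)$. Therefore
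$$
R^2\|h(0)\|^2\le\|h(0)\|^2-\|\ell_2^*h(0)\|^2.
$$
Letting $R\to1$ gives $\ell_2^*h(0)=0$, so $\theta=\ell_1h(0)$. Then $c^k\theta=\ell_1^k\theta$ has constant norm, and $\theta=0$.
\end{proof}

\begin{lemma}[Normal subspaces]\label{orthogonal}
Let $\cK,\cK'$ be closed subspaces of $\cH$, invariant under $c$ and $c^*$ respectively. If $c|_{\cK}$ and $c^*|_{\cK'}$ are normal operators, then $\cK\perp\cK'$.
\end{lemma}

\begin{proof}
Write $c|_{\cK}=Z$ and $c^*|_{\cK'}=Z'^*$. Consider the unitaries $U(t)=\exp(tZ^*-\bar tZ)$ on $\cK$ and $U'(t)=\exp(tZ'^*-\bar tZ')$ on $\cK'$. Lemma \ref{liouville}(a), applied to $v(t)=U(t)\xi$, gives
$$
\ell_1^*\xi=Z^*\xi,\qquad E\xi=0\qquad(\xi\in\cK).
$$
Exchanging $\ell_1$ and $\ell_2$ turns $c$ into $c^*$. So we also have $\ell_2^*\xi'=Z'\xi'$ for $\xi'\in\cK'$, and
$$
\langle\xi',\xi\rangle=\langle\xi',\ell_1\ell_1^*\xi\rangle+\langle\ell_2^*\xi',\ell_2^*\xi\rangle=\langle\xi',\ell_1Z^*\xi\rangle+\langle Z'\xi',Z\xi-\ell_1\xi\rangle.
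$$
Let $J,B:\cK\to\cK'$ be the compressions of $1$ and $\ell_1$. The last display reads $J=BZ^*+Z'^*JZ-Z'^*B$. Invariance of the two subspaces gives $JZ=Z'J$, and the Fuglede--Putnam theorem \cite{Rosenblum} then gives $JZ^*=Z'^*J$. Consequently
$$
T:=J(1-Z^*Z)=(1-Z'^*Z')J=BZ^*-Z'^*B.
$$
So $T$ is both in the kernel and in the range of a normal derivation, which forces $T=0$ (compare \cite{JAnderson}). Indeed, the bounded function $U'(t)^*BU(t)$ has $\partial$-derivative $U'(t)^*TU(t)=T$, and averaging over large disks shows that this constant vanishes.

Thus $J$ only pairs $\xi\in\ker(1-Z^*Z)$ with $\xi'\in\ker(1-Z'^*Z')$. For such vectors, $\|\ell_1^*\xi\|=\|\xi\|$ and $\|\ell_2^*\xi'\|=\|\xi'\|$. They lie in the orthogonal spaces $\ell_1\cH$ and $\ell_2\cH$, so $J=0$.
\end{proof}

\subsection{Left and right creation operators}

\begin{definition}\label{system}
A two-sided system consists of operators $\ell_1,\ell_2,r_1,r_2$ and an orthogonal projection $e$ on a Hilbert space $\cH$ such that, for $a,b\in\{1,2\}$,
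$$
\ell_a^*\ell_b=r_a^*r_b=\delta_{ab},\qquad[\ell_a,r_b]=0,\qquad[\ell_a^*,r_b]=\delta_{ab}\,e,\qquad\ell_a^*e=r_a^*e=0.
$$
We set $c=\ell_1+\ell_2^*$, $c'=r_1+r_2^*$ and $\fd=c-c'$.
\end{definition}

The relations are symmetric under the exchange of $\ell$ and $r$. The basic example is the full Fock space, with left and right creation operators and the vacuum projection. There, $c$ and $c'$ are left and right multiplication by the circular operator. Other examples, including some with $e=0$, are needed to describe limits of matrices of small rank.

\begin{fact}\label{algebra}
In any two-sided system:
\begin{enumerate}
\item[(a)] $cc'=c'c$ and $\ell_ae=r_ae$. For $k\ge0$, $c^ke=\ell_1^ke$ and $\fd c^ke=0$.
\item[(b)] Let $q$ be one of $q_1=\ell_2^*$ and $q_2=E-e$. Then $q\ell_1=qe=0$, and each $q\ell_1^{*k}$, $k\geq0$, commutes with $r_1$, $r_1^*$ and $r_2^*$.
\end{enumerate}
\end{fact}

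\begin{proof}
(a) Each term of $c$ commutes with each term of $c'$. Since $\ell_a^*r_ae=e$, expanding $e(\ell_a-r_a)^*(\ell_a-r_a)e$ gives $0$. So $\ell_ae=r_ae$, whence $\fd e=0$ and $\fd c^ke=c^k\fd e=0$. Finally $\ell_2^*$ kills $e\cH$ and $\ell_1\cH$, so $c^ke=\ell_1^ke$.

(b) The first claim follows from $e\ell_1=E\ell_1=0$ and $Ee=e$. Next, $[E,r_b]=-\ell_be=-r_be=[e,r_b]$. So the self-adjoint operator $q_2$ commutes with $r_b$ and $r_b^*$. The operator $q_1$ commutes with $r_1,r_1^*,r_2^*$ by definition. It remains to note that $\ell_1^*$ commutes with $r_b^*$, and that $[\ell_1^{*k},r_1]=e\ell_1^{*(k-1)}$ is killed by $q$ for $k\geq1$.
\end{proof}

For $z\in\D$, let $b_z(\zeta)=(z-\zeta)/(1-\bar z\zeta)$ be the Blaschke factor, and define
$$
W=W_z=b_z(\ell_1)\,\ell_2,\qquad D=1-WW^*,\qquad A_i=q_i(1-z\ell_1^*)^{-1}\quad(i=1,2).
$$
Thus $W^*=\ell_2^*(\bar z-\ell_1^*)(1-z\ell_1^*)^{-1}$. Since $\ell_2^*\ell_1^{*j}\ell_1^k\ell_2=\delta_{jk}$, the operator $W_w^*W_z$ is a scalar, namely the scalar product of $b_w$ and $b_z$ in the Hardy space:
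\begin{equation}\label{kappa}
W_w^*W_z=1-\frac{|z-w|^2}{1-w\bar z},\qquad|W_w^*W_z|^2=1-\frac{|z-w|^2\,(2-|z|^2-|w|^2)}{|1-w\bar z|^2}.
\end{equation}
In particular $W$ is an isometry and $D$ is a projection. From $(1-z\ell_1^*)^{-1}(\ell_1-z)=\ell_1$ we get $W^*(\ell_1-z)=-\ell_2^*$ and $A_i(\ell_1-z)=0$. The latter implies $A_iW=0$. Hence
\begin{equation}\label{factor}
c-z=(1-W^*)(\ell_1-z),\qquad A_i=A_iD,\qquad\db W^*=A_1,
\end{equation}
and \eqref{I1} gives
\begin{equation}\label{flux}
\|(\ell_1^*-\bar z)\psi\|\le\|D(\ell_1-z)\psi\|.
\end{equation}

For $0<\eps\le1$ and $\rho=1-\eps$, we regularize the inverse of $1-W^*$ by
$$
Y=Y_\eps=(1-\rho W^*)^{-1},\qquad\text{so that}\qquad Y(c-z)=\ell_1-z+\eps Y\ell_2^*.
$$
By Fact \ref{algebra}(b), the operators $W^*$, $Y$ and $A_i$ commute with $r_1,r_1^*,r_2^*$, and $D$ commutes with $r_1$. \medskip

Fix a real function $\varphi\in C_c^\infty(\D)$, and write $\|u\|_\varphi^2=\int\varphi^2\|u(z)\|^2\dd m(z)$. In the next two statements and their proofs, $C$ denotes constants that depend only on $\varphi$.

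\begin{lemma}\label{Ybounds}
For $\psi\in\cH$, the function $p_\eps(\psi)=2\Re\langle\psi,Y_\eps\psi\rangle-\|\psi\|^2$ of $z$ satisfies
\begin{equation}\label{poisson}
\|DY_\eps\psi\|^2\le p_\eps(\psi),\qquad\eps\|Y_\eps^*\psi\|^2\le p_\eps(\psi).
\end{equation}
Moreover,
\begin{equation}\label{halfpower}
\|DY_\eps\|\le(2/\eps)^{1/2},\qquad\|Y_\eps\psi\|_\varphi\le C\eps^{-1/2}\|\psi\|.
\end{equation}
\end{lemma}

\begin{proof}
Since $Y\psi-\psi=\rho W^*Y\psi$ and $Y^*\psi-\psi=\rho WY^*\psi$, we have
$$
p_\eps(\psi)=\|Y\psi\|^2-\rho^2\|W^*Y\psi\|^2=(1-\rho^2)\|Y^*\psi\|^2.
$$
This gives \eqref{poisson}. As $\|Y\|\le1/\eps$, it also gives the first bound in \eqref{halfpower}.

By \eqref{kappa}, there is $\gamma>0$ with $|W_w^*W_z|\le e^{-\gamma|z-w|^2}$ on the support of $\varphi$. For $u\in L^2(\D;\cH)$ and $j\ge0$, Schur's test gives
$$
\Big\|\int\varphi\,W_z^ju\,\dd m\Big\|^2\le C\iint e^{-j\gamma|z-w|^2}\|u(z)\|\|u(w)\|\,\dd m(z)\dd m(w)\le\frac C{j+1}\|u\|_{L^2}^2.
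$$
By duality, $\|W^{*j}\psi\|_\varphi\le C(j+1)^{-1/2}\|\psi\|$. Multiply by $\rho^j$ and sum over $j$.
\end{proof}

\subsection{A uniform estimate}

For a general vector, \eqref{halfpower} allows $Y_\eps\psi$ to grow like $\eps^{-1/2}$. The next proposition is the central step of the paper. It removes this growth for the vectors $(r_1^*-\bar z)\xi$, when $\fd\xi=0$.

\begin{proposition}\label{apriori}
Let $\xi\in\ker\fd$ with $\|\xi\|\le1$, and put $u_\eps(z)=Y_\eps(r_1^*-\bar z)\xi$. Then, for all $\eps\in\{1,\frac12,\frac14,\dots\}$,
$$
\|u_\eps\|_\varphi\le C,\qquad\|A_iu_\eps\|_\varphi\le C\eps^{1/2}\quad(i=1,2).
$$
\end{proposition}

\begin{proof}
Let $m_\eps=\int\varphi^2p_\eps(\xi)\,\dd m$. A prime denotes the object obtained by exchanging $\ell$ and $r$. Each inequality below has a primed counterpart, with the same proof. Fix an integer $j$, let $\eps$ range over $\{1,\frac12,\dots,2^{-j}\}$, and put
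$$
M=1+\max_\eps\max(m_\eps,m'_\eps)<\infty.
$$
We bound everything in terms of $M$, and then bound $M$ independently of $j$. \medskip

\emph{Step 1: $\|u_\eps\|_\varphi\le CM^{1/2}$.} We prove the primed statement. The operators $Y=Y_\eps$ and $Y'=Y'_\eps$ commute with each other, $Y$ commutes with $r_1$, and $Y'$ commutes with $\ell_1$ and $\ell_1^*$. Applying $YY'$ to $(c-z)\xi=(c'-z)\xi$ therefore gives
$$
(\ell_1-z)Y'\xi=(r_1-z)Y\xi+\eps\,YY'(r_2^*-\ell_2^*)\xi.
$$
Apply $D$, which commutes with $r_1$. Since $u'_\eps=(\ell_1^*-\bar z)Y'\xi$, inequality \eqref{flux} gives, at each $z$,
$$
\|u'_\eps\|\le2\|DY\xi\|+\eps\,\|DY\|\,\|Y'(r_2^*-\ell_2^*)\xi\|.
$$
By Lemma \ref{Ybounds}, $\|u'_\eps\|_\varphi\le2m_\eps^{1/2}+C$. \medskip

\emph{Step 2: $\|Au_\eps\|_\varphi\le C\eps^{1/2}M^{1/4}$ for $A\in\{A_1,A_2\}$.} For $\eps\le\frac12$, let $\Psi=A(2Y_\eps-Y_{2\eps})\xi$. As $A=AD$ is bounded on the support of $\varphi$, \eqref{poisson} gives $\|\Psi\|_\varphi\le CM^{1/2}$.

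The operator $AY_\eps$ commutes with $c'$, and $AY_\eps(c-z)=\eps AY_\eps\ell_2^*$. Using $c'\xi=c\xi$ and then the resolvent identity, we find
$$
(c'-z)\Psi=2\eps A(Y_\eps-Y_{2\eps})\ell_2^*\xi=2\eps^2\,ADY_\eps\,W^*\,Y_{2\eps}\ell_2^*\xi.
$$
The two bounds of \eqref{halfpower} give $\|(c'-z)\Psi\|_\varphi\le C\eps$. By \eqref{I2} for the pair $r_1,r_2$,
$$
\|2Au_\eps-Au_{2\eps}\|_\varphi^2=\|(r_1^*-\bar z)\Psi\|_\varphi^2\le4\|\Psi\|_\varphi\|(c'-z)\Psi\|_\varphi\le C\eps M^{1/2}.
$$
So $s_\eps=\eps^{-1/2}\|Au_\eps\|_\varphi$ satisfies $s_\eps\le2^{-1/2}s_{2\eps}+CM^{1/4}$. Since $s_1\le C$, the claim follows by iteration. \medskip

\emph{Step 3: $M\le C$.} By \eqref{factor}, $\db Y=\rho YA_1Y$. Hence
$$
Y_\eps\xi=-\db u_\eps+\rho\,Y_\eps A_1u_\eps.
$$
Take the scalar product with $\varphi^2\xi$ and integrate by parts:
$$
\int\varphi^2\langle\xi,Y_\eps\xi\rangle\,\dd m=\int2\varphi\,\db\varphi\,\langle\xi,u_\eps\rangle\,\dd m+\rho\int\varphi^2\langle Y_\eps^*\xi,A_1u_\eps\rangle\,\dd m.
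$$
By \eqref{poisson}, $\|Y_\eps^*\xi\|_\varphi\le(M/\eps)^{1/2}$. Steps 1 and 2 now give $m_\eps\le CM^{1/2}+CM^{3/4}$, and the same bound holds for $m'_\eps$. Thus $M\le CM^{3/4}$. So $M\le C$ for every $j$, and Steps 1 and 2 yield the statement.
\end{proof}

\subsection{Structure of the kernel}

Let $\cH_0$ be the closed span of the spaces $c^ke\cH=\ell_1^ke\cH$, $k\ge0$. It plays the role of the space of power series in $c$. It is contained in $\ker\fd$, and it is invariant under $c$, $\ell_1$ and $\ell_1^*$.

\begin{theorem}\label{kernel}
In any two-sided system, the space $\cK=\ker(c-c')\ominus\cH_0$ is invariant under $c$ and $\ell_1^*$. The restriction of $c$ to $\cK$ is normal, and its adjoint is the restriction of $\ell_1^*$.
\end{theorem}

\begin{proof}
We first show that $\ker\fd$ is invariant under $r_1^*$. Let $\xi\in\ker\fd$ and $\theta=\fd r_1^*\xi$. We check the two assumptions of Lemma \ref{resolvent}.

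By Proposition \ref{apriori} and a diagonal extraction, a subsequence of $u_\eps$ converges weakly in $L^2_{\mathrm{loc}}(\D;\cH)$, as $\eps\to0$, to some $u$ with $A_1u=A_2u=0$. Since $(1-W^*)u_\eps=(r_1^*-\bar z)\xi-\eps W^*u_\eps$, the limit satisfies
$$
(1-W^*)u=(r_1^*-\bar z)\xi.
$$
Put $y=(1-z\ell_1^*)^{-1}u$ and $g=\ell_1^*y$. Then $\ell_2^*y=(E-e)y=0$, so $y=\ell_1g+ey$ and $u=(\ell_1-z)g+ey$. By \eqref{factor} and $W^*e=0$,
$$
(c-z)g+ey=(r_1^*-\bar z)\xi.
$$
Apply $\fd$, which commutes with $c$ and kills $e\cH$ and $\xi$. We get $(c-z)\fd g=\theta$, with $\fd g\in L^2_{\mathrm{loc}}(\D;\cH)$.

Next, $[c,r_1^*]=-e$ and $\fd c^je=0$, so
$$
c^k\theta=\fd c^kr_1^*\xi=\fd r_1^*c^k\xi=\fd r_1^*c'^k\xi.
$$
From $r_1^*c'=1+r_1^*r_2^*$ and $r_2^*c'=r_2^{*2}$ we get $r_1^*c'^k=c'^{k-1}+r_1^*r_2^{*k}$ for $k\ge1$. Therefore $c^k\theta=\fd r_1^*r_2^{*k}\xi$. This tends to $0$, because the isometries $r_2^kr_1$ have mutually orthogonal ranges.

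Lemma \ref{resolvent} gives $\theta=0$. So $\ker\fd$ is invariant under $r_1^*$, and by symmetry under $\ell_1^*$. As $\ell_1\cH_0\subset\cH_0$, the operator $X=\ell_1^*|_{\cK}$ maps $\cK$ into itself. \medskip

The space $\ker\fd$ is also invariant under $c$. For $\psi\in\cK$, write $c\psi=Z\psi+B\psi$ with $Z\psi\in\cK$ and $B\psi\in\cH_0$. Since $e\psi=0$,
$$
\ell_1^*c\psi=\ell_1^*c'\psi=c'\ell_1^*\psi=c\ell_1^*\psi.
$$
Projecting on $\cK$ gives $XZ=ZX$. Identity \eqref{I2} at $z=0$ reads
$$
\|X\psi\|^2+\|Z\psi\|^2-2\Re\langle\psi,XZ\psi\rangle=-\|B\psi\|^2-\|E\psi\|^2.
$$
Let $v(t)=\exp(tX-\bar tZ)\psi$. By \eqref{laplace}, $\partial\db\|v\|^2=-\|Bv\|^2-\|Ev\|^2\le0$. A nonnegative superharmonic function on $\C$ is constant. Hence $B=0$, and $\exp(tX-\bar tZ)$ is an isometry for every $t$. So $tX-\bar tZ$ is skew-adjoint for every $t$, which means $X=Z^*$. As $X$ commutes with $Z$, the operator $Z$ is normal.
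\end{proof}

\begin{corollary}\label{circular}
Let $c$ be a standard circular operator. Every element of the von Neumann algebra $W^*(c)$ that commutes with $c$ is an $L^2$-convergent series $\sum_{k\ge0}a_kc^k$, with $\sum|a_k|^2<\infty$.
\end{corollary}

\begin{proof}
The space $L^2(W^*(c))$ is the full Fock space, with vacuum $\Omega$, and the vectors $c^k\Omega$ form an orthonormal basis of $\cH_0$. We must show that $\cK=0$. On $\cK$ we have $\ell_2^*=c-\ell_1$. By Theorem \ref{kernel}, the span of the spaces $\ell_1^j\cK$, $j\ge0$, is thus invariant under $\ell_1^*$ and $\ell_2^*$. It is orthogonal to $\Omega$, hence to every vector $\ell_{a_1}\cdots\ell_{a_k}\Omega$, and so it is zero.
\end{proof}

\section{Overlaps of i.i.d.\ matrices}

We return to the ensembles of Subsection \ref{ensembles}. Subsection \ref{almostsection} transfers Theorem \ref{kernel} to matrices, and Subsection \ref{spectrumsection} applies it to $\Ov$.

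\subsection{Almost commuting matrices}\label{almostsection}

To a matrix $G$ we associate three operators on the Hilbert space $(\mathscr M_n(\C),\|\cdot\|_2)$:
$$
\sL X=GX,\qquad\sR X=XG,\qquad\se X=\tau(X)\,I.
$$
For a noncommutative $*$-polynomial $P$ in three variables, let $\|P\|_{\mathrm u}$ be the supremum of $\|P(c,c',e)\|$ over all two-sided systems. The following bound is proved in the Appendix.

\begin{proposition}\label{strong}
For the ensembles of Subsection \ref{ensembles}, almost surely, every $*$-polynomial $P$ satisfies
$$
\limsup_{N\to\infty}\|P(\sL,\sR,\se)\|\le\|P\|_{\mathrm u}.
$$
\end{proposition}

For instance, $ec^{*j}c^ke=\delta_{jk}e$ in every two-sided system, by Fact \ref{algebra}(a). This gives
\begin{equation}\label{hardy}
\langle G^j,G^k\rangle\longrightarrow\delta_{jk}\qquad\text{almost surely.}
\end{equation}
Let $Q_K$ be the orthogonal projection of $\mathscr M_n(\C)$ onto the span of $I,G,\dots,G^{K-1}$.

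\begin{theorem}[Almost commuting matrices]\label{almost}
For every $\eps>0$ there is an integer $K$, depending only on $\eps$, with the following property. For each ensemble of Subsection \ref{ensembles}, almost surely, for all large $N$ and all $F\in\mathscr M_n(\C)$,
$$
\|F\|_2\le1\quad\text{and}\quad\|GF-FG\|_2\le\frac1K\qquad\Longrightarrow\qquad\|(F-Q_KF)^2\|_1\le\eps.
$$
\end{theorem}

The remainder $F-Q_KF$ itself need not be small. A rank-one matrix $\Pi_i/\|\Pi_i\|_2$ commutes with $G$, and is asymptotically orthogonal to each of its powers.

\begin{proof}
Enumerate the $*$-polynomials with coefficients in $\mathbb Q+i\mathbb Q$ as $P_1,P_2,\dots$, where $P_1$ is the first variable. Call a deterministic matrix, of any size, \emph{$K$-good} if $\|P_j(\sL,\sR,\se)\|\le\|P_j\|_{\mathrm u}+1/K$ for all $j\le K$. By Proposition \ref{strong}, it is enough to find $K$ such that the implication holds for every $K$-good matrix.

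Suppose there is none. For each $K$, take a $K$-good matrix $G_K$ and a counterexample $F_K$, and put $X_K=F_K-Q_KF_K$. Then
$$
\|X_K\|_2\le1,\qquad\|[G_K,X_K]\|_2\le\frac1K,\qquad\tau(G_K^{*k}X_K)=0\ \ (k<K).
$$
By polar decomposition, there are unitary matrices $U_K$ with $\tau(X_K^2U_K)=\|X_K^2\|_1>\eps$.

Let $\cH_\cU$ be the Hilbert ultraproduct of the matrix spaces along a free ultrafilter $\cU$, and let $X=(X_K)\in\cH_\cU$. The operators $\sL,\sR,\se$ act on $\cH_\cU$, where they satisfy $\|P(\sL,\sR,\se)\|\le\|P\|_{\mathrm u}$ for every $P$.

A direct sum of two-sided systems is a two-sided system, so there is one in which $\|P(c,c',e)\|=\|P\|_{\mathrm u}$ for every $P$. Let $\mathfrak A$ be the $C^*$-algebra generated by this system, and $\mathfrak B$ the unital subalgebra generated by $c,c',e$. We have just obtained a representation of $\mathfrak B$ on $\cH_\cU$. Every representation of a $C^*$-subalgebra is contained in the restriction of a representation of the whole algebra \cite[Proposition 2.10.2]{Dixmier}. So there is a two-sided system on a space $\cH\supset\cH_\cU$, such that $\cH_\cU$ reduces $c,c',e$, with restrictions $\sL,\sR,\se$.

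Let $\cK$ be the space of Theorem \ref{kernel} for this system. We have $\fd X=0$, and $ec^{*k}X=0$ for all $k$. Therefore $X$ belongs to $\cK_\cU=\cK\cap\cH_\cU$. The projection onto $\cH_\cU$ commutes with $c,c',e$, so it preserves $\cK$ and commutes with the normal operator $c|_{\cK}$. Hence $\cK_\cU$ is invariant under $\sL$ and $\sR$, and they restrict to the same normal operator on it.

Now consider two images of $\cK_\cU$.
\begin{itemize}
\item Right multiplication by $U=(U_K)$ is a unitary of $\cH_\cU$ that commutes with $\sL$. So $\cK_\cU U$ is invariant under $c$, with normal restriction.
\item Taking adjoints of matrices is an antiunitary map of $\cH_\cU$ that carries $\sR$ to $\sL^*$. So $\{V^*:V\in\cK_\cU\}$ is invariant under $c^*$, with normal restriction.
\end{itemize}
By Lemma \ref{orthogonal}, these two spaces are orthogonal. In particular,
$$
0=\langle X^*,XU\rangle=\lim_\cU\tau(X_K^2U_K)\ge\eps,
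$$
which is a contradiction.
\end{proof}

\subsection{Spectrum of the matrix of overlaps}\label{spectrumsection}

\begin{theorem}[Bottom of the spectrum]\label{main}
For the ensembles of Subsection \ref{ensembles}, the following hold almost surely, as $N\to\infty$ along the sizes for which $G$ has simple spectrum.
\begin{enumerate}
\item[(a)] For every fixed $k\ge1$, $\omega_k\to k$.
\item[(b)] For every fixed $k\geq1$, a unit eigenvector $v_k$ of $\Ov$ for $\omega_k$ satisfies $|\langle v_k,\sqrt k\,\la^{k-1}\rangle|\to1$.
\item[(c)] For every fixed $K\ge1$, the matrix \eqref{szego} satisfies $\|\Ov^{-1}-S_K\|\to\frac1{K+1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Equip the commutant of $G$ with the norm $\|\cdot\|_2$, and let $\sigma$ be the bijection $f(G)\mapsto f$ from it onto $\C^n$. By Fact \ref{form}, $\|\sigma\|\le1$ and $\Ov=(\sigma^{-1})^*\sigma^{-1}$. The projection $Q_K$ preserves the commutant, so
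$$
\Ov^{-1}=\sigma\sigma^*=\sigma Q_K\sigma^*+\sigma(1-Q_K)\sigma^*.
$$
If $F$ commutes with $G$, Fact \ref{form} gives $\|\sigma(F-Q_KF)\|^2\le\|(F-Q_KF)^2\|_1$. The norm $\|\sigma(1-Q_K)\|$ is nonincreasing in $K$, so Theorem \ref{almost} implies
\begin{equation}\label{tail}
\lim_{K\to\infty}\limsup_{N\to\infty}\|\sigma(1-Q_K)\|=0.
\end{equation}
By \eqref{hardy}, $Q_K$ differs from $\sum_{k<K}\langle G^k,\cdot\rangle\,G^k$ by $o(1)$ in norm. Since $\sigma G^k=\la^k$, we get $\|\sigma Q_K\sigma^*-S_K\|\to0$. Therefore
\begin{equation}\label{approx}
\lim_{K\to\infty}\limsup_{N\to\infty}\|\Ov^{-1}-S_K\|=0.
\end{equation}

Now write $S_K=\sum_{k=1}^K\frac1k\langle w_k,\cdot\rangle\,w_k$, where $w_k=\sqrt k\,\la^{k-1}$. By \eqref{bergman}, the $w_k$ are asymptotically orthonormal. So the $K$ largest eigenvalues of $S_K$ tend to $1,\frac12,\dots,\frac1K$, and the others are zero. The ordered eigenvalues of a Hermitian matrix are $1$-Lipschitz for the operator norm. Hence \eqref{approx} gives $\omega_k^{-1}\to1/k$, which is (a).

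It also follows from \eqref{approx} that $\|\Ov^{-1}w_k-\frac1kw_k\|\to0$. By (a), exactly one eigenvalue of $\Ov^{-1}$ approaches $1/k$, and the others stay at a positive distance from it. This gives (b).

Finally, $\|S_{K'}-S_K\|\to1/(K+1)$ for each $K'>K$. Applying \eqref{approx} with $K'\to\infty$ gives (c).
\end{proof}

The same argument describes all vectors on which the quadratic form stays bounded. They come from functions in the Hardy space.

\begin{corollary}[Hardy space]\label{compact}
In the setting of Theorem \ref{main}, the following holds almost surely. Let $f=f^{(N)}\in\C^n$, possibly depending on $G$, satisfy $\langle f,\Ov f\rangle\le C$ along a sequence of sizes. Then there are a subsequence and numbers $a_k$, with $\sum|a_k|^2\le C$, such that
$$
\lim_{K\to\infty}\limsup_{N\to\infty}\Big\|f-\sum_{k<K}a_k\la^k\Big\|=0.
$$
\end{corollary}

\begin{proof}
Let $F=f(G)$, and extract a subsequence along which each $\langle G^k,F\rangle$ has a limit $a_k$. By \eqref{hardy}, $\|Q_KF-\sum_{k<K}a_kG^k\|_2\to0$ and $\sum_{k<K}|a_k|^2\le C$. Apply $\sigma$ and use \eqref{tail}.
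\end{proof}

In particular, no splitting of the spectrum into two parts is well conditioned.

\begin{corollary}[Spectral projectors]\label{projectors}
In the setting of Theorem \ref{main}, almost surely,
$$
\min_{1\le|I|\le n/2}\ \frac{\tr(\Pi_I^*\Pi_I)}{|I|}\longrightarrow\infty,
$$
where the minimum is over subsets $I$ of $\{1,\dots,n\}$.
\end{corollary}

\begin{proof}
The ratio equals $\langle f,\Ov f\rangle$ for the unit vector $f=(n/|I|)^{1/2}\mathbf 1_I$. Suppose it is bounded along a sequence. Corollary \ref{compact} provides a holomorphic function $g(z)=\sum a_kz^k$, whose partial sums converge in $L^2(\D)$. Let $\zeta$ be uniform on $\D$. By the circular law, along the subsequence, the empirical measure of the $f_i$ converges weakly to the law of $g(\zeta)$, and $\E|g(\zeta)|^2=\lim\|f\|^2=1$. At least half of the $f_i$ vanish, so $g(\zeta)=0$ with probability at least $1/2$. This is impossible for a nonzero holomorphic function.
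\end{proof}

We do not address the speed of convergence in Theorem \ref{main}, nor the behavior of $\omega_k$ when $k$ grows with $N$. Both would require a quantitative form of Theorem \ref{almost}.

\appendix
\section{Appendix -- Left and right multiplication by a random matrix}

We prove Proposition \ref{strong}, assuming at first that $x$ is bounded. Constants $C$ depend on this bound. A \emph{block} is an entry in the real and complex cases, and a $2\times2$ block in the quaternionic case. The assumptions on $x$ imply that, for any complex matrix $B$ of the size of a block,
\begin{equation}\label{twirl}
\E(x^*Bx)=\E(xBx^*)=\tau(B)\,I.
\end{equation}
In the quaternionic case, this is the average of the conjugates of $B$ by $1,i,j,k$.

Let $\cL$ be the Hilbert space of $\mathscr M_n(\C)$-valued functions of the variables $x_\alpha$, $\alpha\in\{1,\dots,N\}^2$, with norm $\|X\|_{\cL}^2=\E\|X\|_2^2$. The operators $\sL,\sR,\se$ act on it pointwise. Let $\E_\alpha$ denote integration over $x_\alpha$, and $\Delta_\alpha=1-\E_\alpha$. These are commuting orthogonal projections. The space $\cL_d$ of elements of \emph{degree at most $d$} is the sum of their joint eigenspaces on which at most $d$ of the $\Delta_\alpha$ equal $1$. We use two elementary properties.
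\begin{itemize}
\item[(D1)] For $X\in\cL_d$, $\sum_\alpha\|\Delta_\alpha X\|_{\cL}^2\le d\|X\|_{\cL}^2$.
\item[(D2)] If operators $T_\alpha$ commute with all $\E_\beta$ and have norm at most $t$, then $\sum_\alpha T_\alpha\Delta_\alpha$ has norm at most $td$ on $\cL_d$.
\end{itemize}
Both are checked on each joint eigenspace, where at most $d$ terms survive.

Let $g^1_\alpha$ be the matrix whose only nonzero block is $N^{-1/2}x_\alpha$, in position $\alpha$, and let $g_\alpha^2=(g_\alpha^1)^*$. Define
$$
\ell_aX=\sum_\alpha g_\alpha^a\,(\E_\alpha X),\qquad r_aX=\sum_\alpha(\E_\alpha X)\,g_\alpha^a.
$$
These operators raise the degree by one, and their adjoints lower it by one. The operators $\sL,\sR,\se$ and their adjoints raise it by at most one. We write $S\approx T$ if $S-T$ has norm at most $Cd/\sqrt N$ on $\cL_d$, for all $d\ge1$.

\begin{lemma}\label{relations}
We have $\sL\approx\ell_1+\ell_2^*$ and $\sR\approx r_1+r_2^*$. Moreover, $\ell_a,r_a,\se$ satisfy the relations of Definition \ref{system} with $\approx$ in place of equality.
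\end{lemma}

\begin{proof}
Statements about $r$ alone are proved like those about $\ell$, with columns in place of rows.

Since $x_\alpha$ is centered, $\E_\alpha g_\alpha^a\E_\alpha=0$ as an operator on $\cL$. Hence $\sL-\ell_1-\ell_2^*=\sum_\alpha\Delta_\alpha g_\alpha^1\Delta_\alpha$, and (D2) applies with $t=C/\sqrt N$. \medskip

\emph{The product $\ell_a^*\ell_b$.} This operator preserves degrees, and is a sum over pairs $(\alpha,\beta)$. The terms with $\alpha=\beta$ add up to
$$
\sum_\alpha\E\big((g_\alpha^a)^*g_\alpha^b\big)\,(1-\Delta_\alpha)\approx\sum_\alpha\E\big((g_\alpha^a)^*g_\alpha^b\big),
$$
by (D2). The last matrix is $I$ if $a=b$. If $a\ne b$, only diagonal positions contribute, and its norm is at most $1/N$.

For $\alpha\ne\beta$ and $X,X'\in\cL_d$, consider $\langle g_\alpha^a\E_\alpha X',g_\beta^b\E_\beta X\rangle_{\cL}$. It vanishes unless the nonzero blocks of $g_\alpha^a$ and $g_\beta^b$ are in the same row, say in positions $(i,j)$ and $(i,k)$. By centering, we may replace $X'$ by $\Delta_\beta X'$ and $X$ by $\Delta_\alpha X$. So this term has modulus at most
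$$
\frac CN\,\|\Delta_\beta X'_j\|_{\cL}\,\|\Delta_\alpha X_k\|_{\cL},
$$
where $X_k$ retains only the $k$th block row of $X$. Here $\alpha$ is determined by $(i,j)$, and $\beta$ by $(i,k)$. By Cauchy--Schwarz and (D1), the sum over $i,j,k$ is at most $Cd\|X\|_{\cL}\|X'\|_{\cL}/N$. Thus $\ell_a^*\ell_b\approx\delta_{ab}$. \medskip

\emph{The commutators.} A left term and a right term with distinct indices $\alpha\neq\beta$ commute. In $\ell_ar_b$ and $r_b\ell_a$, the terms with $\alpha=\beta$ vanish by centering. So $[\ell_a,r_b]=0$, and
$$
[\ell_a^*,r_b]X=\sum_\alpha\Phi_\alpha(\E_\alpha X)-\sum_\alpha\E_\alpha\big((g_\alpha^a)^*X\big)\,g_\alpha^b,
$$
where $\Phi_\alpha(M)=\E\big((g_\alpha^a)^*Mg_\alpha^b\big)$ is a deterministic linear map on matrices. All terms have norm at most $C/N$. Each term of the second sum is unchanged by composition with $\Delta_\alpha$ on either side. So (D2) gives $[\ell_a^*,r_b]\approx\sum_\alpha\Phi_\alpha$.

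If $a=b$, this sum is $\se$, by \eqref{twirl}. If $a\ne b$, it sends $M$ to the matrix whose $(i,j)$ block is $N^{-1}\E(xM_{ji}x)$, or the same with $x^*$ in place of $x$. Its norm is then at most $1/N$. \medskip

\emph{The product $\ell_a^*\se$.} If $X\in\cL_d$, then $\se X=fI$ for a scalar function $f$ of degree at most $d$. We have $\ell_a^*\se X=\sum_\alpha\E_\alpha\big((g_\alpha^a)^*\Delta_\alpha f\big)$. The terms occupy distinct blocks, and $\|g_\alpha^a\|_2\le C/N$. By (D1), the norm of the sum is at most $C\sqrt d\,\|X\|_{\cL}/N$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{strong}]
Suppose $x$ is bounded. We claim that, for any $d_N=o(\sqrt N)$ and any $*$-polynomial $P$,
\begin{equation}\label{lowdegree}
\limsup_{N\to\infty}\big\|P(\sL,\sR,\se)|_{\cL_{d_N}}\big\|\le\|P\|_{\mathrm u}.
\end{equation}
Take the ultraproduct of the spaces $\cL$ along any free ultrafilter. In it, consider the closure of the set of bounded sequences of degree at most $d_N+O(1)$. By Lemma \ref{relations}, the operators $\ell_a,r_a,\se$ and their adjoints act boundedly on this subspace and form a two-sided system, in which $\sL=c$ and $\sR=c'$. This proves \eqref{lowdegree}.

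Let $T=P(\sL,\sR,\se)^*P(\sL,\sR,\se)$, a random nonnegative operator on $\mathscr M_n(\C)$. Fix $\eta>0$, and put $p=\lceil\log^2N\rceil$ and $d_N=2p\deg P$. A deterministic matrix $M$ has degree $0$, so $T^jM\in\cL_{d_N}$ for $j\le p$. Apply \eqref{lowdegree} to $P^*P$, and sum over an orthonormal basis of $\mathscr M_n(\C)$. For large $N$,
$$
\E\|T\|^{2p}\le\sum_M\|T^pM\|_{\cL}^2\le n^2\left(\|P\|_{\mathrm u}^2+\eta\right)^{2p}.
$$
By Markov's inequality, the probabilities of the events $\|T\|\ge\|P\|_{\mathrm u}^2+2\eta$ are summable in $N$. The Borel--Cantelli lemma gives the result for this $P$.

For a general $x$, truncate at a large level and recenter. Then restore the assumptions of Subsection \ref{ensembles} by a real-linear map close to the identity, which can be a scalar in the real and complex cases. This produces bounded entries $\tilde x$, with $\E|x-\tilde x|^2$ arbitrarily small and $\E|x-\tilde x|^4<\infty$. By \cite{YBK}, applied to each real coordinate of $x-\tilde x$, the quantity $\limsup_N\|G-\widetilde G\|$ is almost surely at most $4(\E|x-\tilde x|^2)^{1/2}$. Polynomials are Lipschitz on bounded sets, so the bound passes from $\widetilde G$ to $G$.

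Finally, the bound holds simultaneously for the countably many $P$ with coefficients in $\mathbb Q+i\mathbb Q$, and hence for all $P$ by continuity in the coefficients.
\end{proof}

\end{document}
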